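# Individual and Accumulated K-Cuts: How Much Is Lost by Choosing One Multiplier?

Claude

*Autonomous unpublished manuscript*

---

A *k-cut* is the Gomory mixed integer cut of an LP tableau row that has been scaled by an integer $k$. We ask how much more the k-cuts with $1\le k\le K$ from one row can improve the LP bound together than the best of them can alone. When the improvement is measured over the cone of the nonbasic variables, we prove that the worst-case ratio is $2^{\sqrt{\log_2K}}$, up to powers of $\log K$. The lower bound comes from an integer knapsack problem on which the $K$ cuts close the whole integrality gap, while each one closes only a fraction $2^{-(1-o(1))\sqrt{\log_2K}}$ of it. The upper bound holds for any number of integer and continuous variables. If the single cut may use a multiplier as large as $2K\log_2K$, the worst-case ratio drops to $\Theta(\log K)$, and nearly this much extra range is necessary.

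(*Integer Programming; Gomory Mixed Integer Cut; K-cut; Cut Selection; Centerpoint*)

---

## 1. Introduction

The mixed integer cut of Gomory [14] is read from one row of the LP tableau. Cornuéjols, Li and Vandenbussche [8] studied the cuts obtained by first scaling the row by an integer $k$. They proved that, on a variable with a uniformly random coefficient, such a k-cut is as likely to beat the Gomory cut as to lose to it. They also tested k-cuts on knapsack problems, both individually and accumulated over $1\le k\le K$. No multiplier stood out, but the accumulated cuts often closed far more of the gap than a single cut. Their theorems do not say how large this advantage can be.

Later work on scaled cuts has addressed other questions. Fischetti and Saturni [12] and Dash and Günlük [9] measured computationally what general group cuts add to Gomory cuts. Aliev and Letchford [1] used the geometry of numbers to choose one good multiplier for a Chvátal–Gomory cut, by criteria that do not involve the objective.

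The value of adding many cuts at once was shown by Balas, Ceria, Cornuéjols and Natraj [4]. Dey and Molinaro [10] point out that most theory concerns whole families of cuts, whereas solvers must select a few members.

We compare bounds by their worst-case ratio, as do Goemans [13] and Basu, Bonami, Cornuéjols and Margot [5]. The closest result we know is the "one-for-all" theorem of Averkov, Basu and Paat [3]. It replaces a family of intersection cuts by one member, at a loss that grows with the number of vertices of the lattice-free polytope being approximated. For the first $K$ k-cuts of a row with $n$ nonbasic variables, elementary arguments bound the loss by $\min\{K,n\}$. We know of no better earlier bound.

In this paper we determine the loss as a function of $K$, to within a factor $O(\log K)$. Let $L=\log_2K$. Let $\rho(K,q)$ be the worst-case ratio between the improvement from all k-cuts with $k\le K$ and the improvement from the best single k-cut with $k\le qK$. Both are computed for one row, over the cone of the nonbasic variables. Table 1 lists our results for large $K$.

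| Range of $q$ | Lower bound | Upper bound |
|---|---|---|
| $q=1$ | $\frac1{32}\,2^{\sqrt L}L^{-1/4}$ | $O(2^{\sqrt L}L^{3/4})$ |
| $1\le q\le 2L$ | $2^{\Omega(\sqrt{L/q}+\log L)}$ | $2^{O(\sqrt{L\log L/q}+\log L)}$ |
| $q\ge\lfloor 2L\rfloor$ | $(L-1)/8$ | $2^{13}L$ |

Table 1: bounds on $\rho(K,q)$

Thus accumulation can gain more than any power of $\log K$, but never a fixed power of $K$. Section 2 gives the definitions and a first example. The knapsack problems are constructed in Section 3. In Section 4 we prove the upper bounds of the first two lines, by finding the single cut as a centerpoint of the multipliers. Section 5 treats the third line. Continuous variables and several rows are discussed in the last section.

## 2. k-cuts and the bounds they give

Logarithms are in base 2, and $L=\log K$. Throughout, $K$ is an integer larger than a suitable absolute constant and $q$ is a positive integer. All implied constants are absolute. We write $[K]=\{1,\dots,K\}$. The fractional part of $r$ is $\{r\}$, its distance to the nearest integer is $\|r\|$, and $r\equiv r'$ means that $r-r'$ is an integer.

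Consider a row of an optimal tableau of a pure integer program,
$$x_0+\sum_{j=1}^n a_jx_j=b, \tag{1}$$
with rational data, $b\notin Z$, and reduced costs $c_j\ge0$. Let $f_k=\{kb\}$, and call the integer $k$ *admissible* if $f_k>0$. For admissible $k$ put
$$\psi_k(r)=\max\Big\{\frac r{f_k},\frac{-r}{1-f_k}\Big\},\qquad \pi_k(a)=\min\{\psi_k(r): r\equiv ka\}.$$
The k-cut, scaled to have right-hand side 1, is
$$\sum_{j=1}^n\pi_k(a_j)x_j\ge1. \tag{2}$$

LEMMA 1. *Let $k$ be admissible and let $a$ be real.*

*(i) $\pi_{-k}(a)=\pi_k(a)$, and $\|ka\|\le\pi_k(a)\le\min\{1,\|ka\|/\|kb\|\}$.*

*(ii) If $ka\equiv r$ with $0\le r\le\frac12$, then $\pi_k(a)\ge\min\{r/f_k,\frac12\}$.*

PROOF. Both parts follow from $\pi_k(a)=\min\big\{\frac{\{ka\}}{f_k},\frac{1-\{ka\}}{1-f_k}\big\}$. □

For a finite set $S$ of multipliers, let
$$z(S)=\min\{cx:\ x\in R^n_+ \text{ satisfies (2) for all admissible }k\in S\},$$
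and write $z(k)$ for $z(\{k\})$. This is the improvement of the LP bound when the only other constraints kept are $x_j\ge 0$ for the nonbasic variables.

DEFINITION 1. *$\rho(K,q)$ is the least $R$ such that $z([K])\le R\max_{k\in[qK]}z(k)$ for every $n$, every row (1) and every $c\ge0$.* □

The cuts have nonnegative coefficients, so a sum of points satisfying the individual cuts satisfies them all. Hence $z(S)\le\sum_{k\in S}z(k)$. Since at most $n$ cuts are needed to certify the value $z([K])$, this gives the elementary bound $\min\{K,n\}$.

A *mixture* is a probability measure $\lambda$ on the integers $\ell$ with $|\ell|\le K$ and $0<f_\ell\le\frac12$. We write $\pi_\lambda=\sum_\ell\lambda(\ell)\pi_\ell$.

LEMMA 2. *Suppose that for every $b$ and every mixture $\lambda$ there is an admissible $k$ with $|k|\le qK$ such that $\pi_k(a)\le R\,\pi_\lambda(a)$ for all real $a$. Then $\rho(K,q)\le R$.*

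PROOF. Let $z=z([K])$. If $z=0$ there is nothing to prove. If $z=\infty$, some cut has only zero coefficients and gives the value $\infty$ by itself.

Otherwise, replace $k$ by $-k$ whenever $f_k>\frac12$, which leaves the cut unchanged. LP duality gives a mixture $\lambda$ with $z\,\pi_\lambda(a_j)\le c_j$ for all $j$. The corresponding $k$ satisfies $(z/R)\pi_k(a_j)\le c_j$ for all $j$. Hence $z(|k|)\ge z/R$. □

EXAMPLE 1 (a logarithmic loss)

Let $d$ be the largest even integer with $2^{d-1}\le K$, so that $d>L-1$. Take unit costs and the row
$$x_0+\sum_{j=1}^d2^{-j}x_j=\frac{1-2^{-d}}3 .$$
The right-hand side is $0.0101\ldots01$ in binary.

An admissible $k$ is an odd multiple of $2^i$ for some $i<d$. Then $k2^{-i-1}\equiv\frac12$, so the coefficient of $x_{i+1}$ in the k-cut is at least $\frac12$. Hence $z(k)\le2$ for every $k$.

For $k=2^i$ with $0\le i<d$ we have $f_k\ge\frac14$. The coefficient of $x_j$ is therefore at most $4\cdot2^{i-j}$ when $j>i$, and it is 0 when $j\le i$. The sum of these $d$ cuts implies $4\sum_jx_j\ge d$. So $z([K])\ge d/4$, and
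$$\rho(K,q)\ge(L-1)/8\quad\text{for every }q. \tag{3}$$
□

## 3. Knapsack problems on which every single k-cut is weak

When $f_k$ is tiny, $\pi_k(a)$ is small if $ka$ is slightly below an integer and large if $ka$ is slightly above an integer plus $f_k$. A variable can therefore detect on which side of a hyperplane a multiplier lies. We encode the vertices of a cube as multipliers close to $K$, and use one variable to cut off each vertex.

Let $d$ and $M$ be positive integers and let $p_1,\dots,p_d$ be distinct primes in $[M,2M]$, with product $P$. Assume
$$M\ge8qd,\qquad K\ge8d(2M)^d. \tag{4}$$
Put $D=4qMKP$ and $b=1/D$. The row has $2^d+2d$ nonbasic variables of unit cost, with coefficients
$$a_I=\sum_{i\in I}\frac1{p_i}\Big(1-\frac1{qK}\Big)-\sum_{i\notin I}\frac1{p_i}+\frac1{4MK}\qquad(I\subseteq[d]),$$
$$a_i'=\frac1{p_i}\Big(1-\frac2K\Big),\qquad a_i''=-\frac1{p_i}\qquad(i\in[d]).$$
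All of these are multiples of $1/D$.

LEMMA 3. *For this row the following hold.*

*(i) Every $k\in[qK]$ is admissible, and its k-cut has a coefficient of at least $\frac12$.*

*(ii) Some convex combination of the k-cuts with $k\in[K]$ has all its coefficients at most $\beta+4d/M$. Here $\beta=2^{-d}$ if $q=1$, and $\beta=2\exp(-d/(48q))$ if $q>1$.*

PROOF. For $k\in[qK]$, let $\tau=k/K\in(0,q]$, and let $k_i\in\{0,\dots,p_i-1\}$ be the residue of $k$ modulo $p_i$. Then $0<f_k=k/D\le\tau/(4qM)\le 1/(4M)$, and
$$ka_I\equiv r_I(k):=\sum_{i\in I}\frac{k_i-\tau/q}{p_i}-\sum_{i\notin I}\frac{k_i}{p_i}+\frac\tau{4M},\qquad ka_i'\equiv\frac{k_i-2\tau}{p_i},\qquad ka_i''\equiv-\frac{k_i}{p_i}. \tag{5}$$

(i) By Lemma 1(ii), it suffices to find a coefficient $a$ of the row with $\{ka\}\in[f_k,\frac12]$. At least one of three cases occurs.

- Some $k_i>p_i/2$. Then $\{ka_i''\}\in[\frac1{2M},\frac12]$.
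- Some $k_i$ satisfies $3q\le k_i\le p_i/2$. Then $\{ka_i'\}\in[\frac1{2M},\frac12]$.
- All $k_i<3q$. Take $I=\{i:k_i\ge1\}$. Then $\frac\tau{4M}\le r_I(k)\le\frac{3qd}M+\frac q{4M}\le\frac12$.

(ii) For $v\in\{0,1\}^d$, the Chinese remainder theorem gives an integer $\ell_v\in(K-P,K]$ with residues $v_1,\dots,v_d$. For this multiplier, (4) gives $1-\frac1{8d}\le\tau\le1$.

For $k=\ell_v$, each of the three expressions in (5) has absolute value at most $2d/M$, and the last two are nonpositive. A nonpositive value gives a cut coefficient of at most $4d/M$, because $f_k\le\frac12$. A positive value gives a coefficient of at most 1. It therefore suffices to choose $v$ at random so that
$$\Pr[r_I(\ell_v)>0]\le\beta\quad\text{for every }I.$$

If $q=1$, choose $v$ uniformly. The indices $i\in I$ with $v_i=1$ contribute at most $d(1-\tau)/M\le1/(8M)$ to $r_I(\ell_v)$ in total. Each index at which $v$ differs from the incidence vector of $I$ contributes at most $-\tau/(2M)$. If there is such an index, then
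$$r_I(\ell_v)\le\frac1{8M}-\frac\tau{2M}+\frac\tau{4M}<0 .$$
So the probability is at most $2^{-d}$.

If $q>1$, choose the $v_i$ independently with $\Pr[v_i=1]=\theta=1/(16q)$. Since $\frac12\le M/p_i\le1$ and $\frac12\le\tau\le1$,
$$M\,r_I(\ell_v)\le\frac14+\sum_{i\in I}\Big(v_i-\frac1{4q}\Big)-\sum_{i\notin I}\frac{v_i}2 .$$
We have $E\exp(v_i-\frac1{4q})\le\exp(2\theta-\frac1{4q})$ and $E\exp(-v_i/2)\le\exp(-\theta/3)$. Both are at most $\exp(-\frac1{48q})$. Markov's inequality applied to $\exp(Mr_I(\ell_v))$ gives the bound. □

We now turn the row into a knapsack problem. In the next theorem the gap closed is that of the full LP relaxation, as in the experiments of [8].

THEOREM 1. *For every large $K$ there is an integer knapsack problem, with at most $2^{\sqrt L}$ variables and positive integer data at most $K^3$, whose optimal tableau row has the following properties.*

*(i) The k-cuts with $1\le k\le K$ together close the whole integrality gap.*

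*(ii) Any $t$ of them close at most a fraction $32\,t\,L^{1/4}\,2^{-\sqrt L}$ of the gap.*

*Moreover, $\rho(K,1)\ge\frac1{32}2^{\sqrt L}L^{-1/4}$.*

PROOF. Let $q=1$, $\xi=\frac14\log L+2$, $d=\lfloor\sqrt L-\xi\rfloor$ and $M=4d2^d$. By Chebyshev's estimates $[M,2M]$ contains $\Omega(M/\log M)$ primes, which is more than $d$. Condition (4) holds, since $M\ge 8d$ and
$$\log\big(8d(2M)^d\big)\le d(d+\log d+4)\le(\sqrt L-\xi)(\sqrt L+\xi)\le L .$$
Put $G=2^{d-1}\ge\frac1{16}2^{\sqrt L}L^{-1/4}$. The bound in Lemma 3(ii) equals $1/G$. Thus $z([K])\ge G$, while $z(k)\le2$ for $k\in[K]$ by Lemma 3(i). This proves the last claim.

List the coefficients of the row as $a_1,\dots,a_n$, and let $w_j=D(1+\{a_j\})$. Consider
$$\begin{aligned}\text{Max}\quad&GDx_0+\textstyle\sum_j(Gw_j-1)x_j\\ \text{s.t.}\quad&Dx_0+\textstyle\sum_jw_jx_j\le2GD+1,\\&x_0,\dots,x_n\in Z_+ .\end{aligned}$$
The size claims follow from $n=2^d+2d$ and $D\le2^{d+1}K^2$. With a slack variable $y$, the objective is a constant minus $\sum_jx_j+Gy$. The optimal tableau row is therefore
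$$x_0+\sum_j(1+\{a_j\})x_j+\frac yD=2G+\frac1D .$$
For $k\in[K]$ its k-cut is $\sum_j\pi_k(a_j)x_j+y\ge1$.

By Lemma 3(ii), these cuts imply $\sum_jx_j+Gy\ge G$. The integer solution with $x_0=2G$, $y=1$ and all other variables zero attains equality. So the gap is $G$, and (i) holds.

For (ii) we may assume $2t<G$. Start with all nonbasic variables at zero. For each of the $t$ cuts, add 2 to a variable $x_j$ whose coefficient in that cut is at least $\frac12$. The resulting point satisfies the $t$ cuts and has $x_0\ge2G-4t>0$. Its objective value is $2t$ below the LP optimum. So the fraction closed is at most $2t/G$. □

The coefficient of $y$ is the same whether the slack is treated as integer or continuous. Also $K<1/f_1$, so the multipliers lie in the range covered by Theorems 1 and 2 of [8].

THEOREM 2. *For every $q\ge1$, $\ \log\rho(K,q)=\Omega\big(\sqrt{L/q}+\log L\big)$.*

PROOF. Let $\sigma=\sqrt{L/q}$. If $\sigma<3\log L$, use (3). Otherwise take $d=\lfloor q\sigma/2\rfloor=\lfloor L/(2\sigma)\rfloor$ and $M=2^{\lceil\sigma\rceil}$. Then $M\ge L^3\ge8qd$, and $[M,2M]$ contains $d$ primes. Furthermore
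$$\log\big(8d(2M)^d\big)\le\log(4L)+\frac L{2\sigma}(\sigma+2)\le L,$$
so (4) holds. Both $\beta$ and $4d/M$ are at most $2^{-\Omega(\sigma)}$. Lemma 3 gives $\rho(K,q)\ge\frac12(\beta+4d/M)^{-1}\ge 2^{\Omega(\sigma)}$. □

In particular, $\rho(K,q)$ can be bounded by a fixed power of $L$ only if $q$ is at least of order $L/(\log L)^2$.

## 4. Comparing the best k-cut with the accumulated k-cuts

In this section we show that the cube is essentially the worst case. Given a mixture, we map half of its weight into a lattice of low dimension, in such a way that the relevant residues $\ell a$ become linear functions. A central lattice point then supplies the multiplier.

The first lemma uses the counting of subset sums that is familiar from dissociated sets in additive combinatorics (see Chang [7]). Put $s=\lfloor L\rfloor+4$ and $T=32s$.

LEMMA 4. *For every mixture $\lambda$ there is a subset $S$ of its support with $\lambda(S)\ge\frac12$ such that $\|\ell a\|\le T\pi_\lambda(a)$ for all $\ell\in S$ and all real $a$.*

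PROOF. Let $N(a)=\sum_\ell\lambda(\ell)\|\ell a\|$, so that $N\le\pi_\lambda$. Let $B$ be the set of $\ell$ in the support for which some $a$ has $\|\ell a\|>TN(a)$. It suffices to show that $\lambda(B)\le\frac12$. Suppose not.

For $\ell\in B$, take such an $a$ and a positive integer $g$ with $g\|\ell a\|\in[\frac14,\frac12]$. Since $N(ga)\le gN(a)$, the number $\alpha_\ell=ga$ satisfies
$$\|\ell\alpha_\ell\|\ge\tfrac14,\qquad N(\alpha_\ell)\le\tfrac1{2T}.$$
Draw $\ell_1,\dots,\ell_{2s}$ independently from $\lambda$ conditioned on $B$, and let $Y_i=\sum_{j\ne i}\|\ell_i\alpha_{\ell_j}\|$. Each term has expectation at most $1/T$. So $EY_i\le\frac1{16}$ and $\Pr[Y_i\le\frac18]\ge\frac12$. Fix an outcome in which $Y_i\le\frac18$ for all $i$ in a set $I$ of size $s$.

Consider the $2^s$ sums of the numbers $\alpha_{\ell_i}$ over subsets of $I$. Let $\alpha$ be the difference of the sums over two distinct subsets, and let $i$ belong to exactly one of these subsets. Then
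$$K\|\alpha\|\ge\|\ell_i\alpha\|\ge\tfrac14-Y_i\ge\tfrac18 .$$
So the sums are pairwise at least $1/(8K)$ apart modulo 1. This gives $2^s\le8K$, contrary to the choice of $s$. □

LEMMA 5. *Let $S$ be a nonempty set of nonzero integers in $[-K,K]$, and let $d,M$ be positive integers with $M^d>2K$. Let*
$$A=\Big\{a\in R:\ \|\ell a\|\le\frac1{2dM}\text{ for all }\ell\in S\Big\}.$$
*Define $u\in Z^S$ by $u(\ell)=\ell$. For $a\in A$, define $u_a\in Z^S$ by letting $u_a(\ell)$ be the integer nearest to $\ell a$. Then $u$ and the vectors $u_a$ $(a\in A)$ span a space of dimension at most $d$.*

PROOF. Otherwise there are $\alpha_1,\dots,\alpha_d\in A$ such that $u,u_{\alpha_1},\dots,u_{\alpha_d}$ are linearly independent. Among the $M^d$ combinations of the $\alpha_i$ with coefficients in $\{0,\dots,M-1\}$, two are less than $1/(2K)$ apart modulo 1. So there are integers $g_1,\dots,g_d$, not all zero and with $|g_i|<M$, and an integer $g_0$, such that $|\sum_{i=1}^d g_i\alpha_i-g_0|<1/(2K)$. For every $\ell\in S$,
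$$\Big|\sum_{i=1}^d g_iu_{\alpha_i}(\ell)-g_0\ell\Big|<\frac{|\ell|}{2K}+\frac{dM}{2dM}\le1 .$$
The left side is an integer, so it is zero. This contradicts independence. □

Let $\mu$ be a finitely supported probability measure on $R^e$. The *depth* of a point is the least $\mu$-measure of a closed halfspace containing it. A point of positive depth lies in the convex hull of the support. We use three known results.

(A) Some point of $R^e$ has depth at least $1/(e+1)$ (Rado [16]).

(B) If $\mu$ is supported on $Z^e$, some point of $Z^e$ has depth at least $2^{-e}$. This is the integer centerpoint theorem; see Basu and Oertel [6], where it is derived from Doignon's theorem [11].

(C) There is an absolute constant $c_0$ such that every compact convex subset of $R^e$ without integer points has width at most $c_0e^2$ along some nonzero integer vector (Kannan and Lovász [15]).

LEMMA 6. *Let $d,M$ be positive integers with $M^d>2K$, and let $\eta>0$. Suppose that for every $e\le d+1$, every finitely supported probability measure on $Z^e$ has a point $p/j$ of depth at least $\eta$, with $p\in Z^e$ and $j\in[q]$. Then*
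$$\rho(K,q)\le\max\{2qT,\ 2dMT,\ 4q/\eta\}.$$

PROOF. We verify the hypothesis of Lemma 2. Let $\lambda$ be a mixture, take $S$ from Lemma 4, and take $A$ from Lemma 5. If some $\ell\in S$ has $f_\ell>1/(2q)$, then $\pi_\ell(a)\le2q\|\ell a\|\le2qT\pi_\lambda(a)$ for all $a$, and we are done. So assume $f_\ell\le1/(2q)$ on $S$.

*Choice of $k$.* Define $w\in Z^S$ by $w(\ell)=\lfloor\ell b\rfloor$. By Lemma 5, the vectors $u$, $w$ and $u_a$ $(a\in A)$ generate a subgroup of $Z^S$ of rank $e\le d+1$. Let $v_1,\dots,v_e$ be a basis of this subgroup, and put
$$v(\ell)=(v_1(\ell),\dots,v_e(\ell))\in Z^e .$$
Each generator is an integer combination of the basis. So there are linear forms $U,W,U_a$ on $R^e$, with integer coefficients, whose values at $v(\ell)$ are $\ell$, $w(\ell)$ and $u_a(\ell)$. Set
$$F=bU-W,\qquad r_a=aU-U_a .$$
Then $F(v(\ell))=f_\ell$, and $r_a(v(\ell))$ is the residue of $\ell a$ of least absolute value.

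Let $\mu$ be the image under $v$ of $\lambda$ conditioned on $S$. Take $p/j$ of depth at least $\eta$, and let $k=U(p)$. Since $p/j$ is a convex combination of the points $v(\ell)$, we have $|k|\le qK$ and $0<F(p)\le\frac12$. Since $p$ is integral, $k$ is an integer, $F(p)\equiv kb$ and $r_a(p)\equiv ka$. In particular $k$ is admissible and $f_k=F(p)$.

*Coefficients $a\notin A$.* Some $\ell\in S$ has $\|\ell a\|>1/(2dM)$. By Lemma 4,
$$\pi_k(a)\le1\le2dMT\,\pi_\lambda(a).$$

*Coefficients $a\in A$.* Let $t=\psi_k(r_a(p))$, so that $\pi_k(a)\le\min\{t,1\}$.

If $r_a(p)\ge0$, then $r_a(p)=tF(p)$, so $p/j$ lies in $H=\{r_a\ge tF\}$. For every $\ell\in S$ with $v(\ell)\in H$, Lemma 1(ii) gives $\pi_\ell(a)\ge\min\{t,\frac12\}\ge\pi_k(a)/2$.

If $r_a(p)<0$, then $-r_a(p)=t(1-f_k)\ge t/2$, so $p/j$ lies in $H=\{-r_a\ge t/(2q)\}$. For every $\ell\in S$ with $v(\ell)\in H$, Lemma 1(i) gives $\pi_\ell(a)\ge\|\ell a\|\ge\pi_k(a)/(2q)$.

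In both cases $H$ is a closed halfspace or all of $R^e$, so $\mu(H)\ge\eta$. Since $\lambda(S)\ge\frac12$, we get $\pi_\lambda(a)\ge\frac{\eta}{4q}\pi_k(a)$. □

THEOREM 3. *$\rho(K,1)=O\big(2^{\sqrt L}L^{3/4}\big)$.*

PROOF. Let $\xi=\frac34\log L$, $d=\lceil\sqrt L+\xi\rceil$ and $M=\lfloor(2K)^{1/d}\rfloor+1$. By (B), Lemma 6 applies with $q=1$ and $\eta=2^{-d-1}$. Then $4/\eta=O(2^{\sqrt L}L^{3/4})$. Also
$$\frac Ld\le\frac L{\sqrt L+\xi}\le\sqrt L-\xi+\frac{\xi^2}{\sqrt L},$$
so $M=O(2^{\sqrt L}L^{-3/4})$. Finally, $dT=O(L^{3/2})$. □

For $q>1$ we need a version of (B) for points with small denominators. Its proof chooses a subspace of largest weighted probability, in the manner of the spreadness arguments for sunflowers [2].

LEMMA 7. *Let $\mu$ be a finitely supported probability measure on $Z^e$, and let $Q=2c_0e^2+2$. There are $p\in Z^e$ and $j\in[q]$ such that $p/j$ has depth at least $Q^{-e/q}/(4q(e+1))$.*

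PROOF. Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $Y_j=X_1+\dots+X_j$. Put
$$\kappa_j=\max_E\ \Pr[Y_j\in E]\,Q^{-\dim E},$$
where $E$ ranges over affine hulls of nonempty sets of integer points. Then $\kappa_0=1$ and $\kappa_q\ge Q^{-e}$. So $\kappa_{j-1}\le Q^{e/q}\kappa_j$ for some $j\in[q]$. Let $E$ attain $\kappa_j$, and let $\nu$ be the law of $Y_j$ given $Y_j\in E$. By maximality, every proper affine subspace of $E$ has $\nu$-measure at most $1/Q$.

Let $C\subseteq E$ be the set of points of $\nu$-depth at least $1/(4(e+1))$. It is compact and convex, and it is nonempty by (A). We claim that it contains an integer point. This is clear if $\dim E=0$. Otherwise suppose it does not, and apply (C) within $E$. We obtain a nonconstant affine function $y$ on $E$, integral on $E\cap Z^e$, and a number $\alpha$ with $\alpha\le y\le\alpha+c_0e^2$ on $C$.

The set $\{y<\alpha\}$ has $\nu$-measure less than $\frac14$. If not, applying (A) to $\nu$ conditioned on this set would give a point of $C$ with $y<\alpha$. The same holds for $\{y>\alpha+c_0e^2\}$. So more than half of $\nu$ lies on at most $c_0e^2+1$ hyperplanes of $E$. One of them has measure more than $1/Q$, a contradiction.

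Let $p\in C$ be integral, and let $H$ be a closed halfspace containing $p/j$. If $Y_j/j\in H$, then $X_i\in H$ for some $i\le j$. Therefore
$$\frac1{4(e+1)}\le j\Pr[X_1\in H\mid Y_j\in E]=j\sum_{x\in H}\mu(x)\frac{\Pr[Y_{j-1}\in E-x]}{\Pr[Y_j\in E]}\le j\,\mu(H)\frac{\kappa_{j-1}}{\kappa_j}\le q\,Q^{e/q}\mu(H).$$
□

THEOREM 4. *For $1\le q\le2L$, $\ \log\rho(K,q)=O\big(\sqrt{L\log L/q}+\log L\big)$.*

PROOF. Take $d=\lceil\sqrt{qL/\log L}\,\rceil$ and $M=\lfloor(2K)^{1/d}\rfloor+1$. Since $q$, $d$ and $T$ are $O(L)$, Lemmas 6 and 7 give
$$\log\rho(K,q)=O\Big(\log L+\frac Ld+\frac{d\log L}q\Big).$$
Substituting $d$ gives the claim. □

## 5. Multipliers up to $2K\log K$

With a logarithmic factor of extra range, Example 1 is the worst case up to a constant. The single multiplier will be a sum of $O(L)$ multipliers from the mixture. We choose a sum that has many representations and whose right-hand side is not close to a positive integer.

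THEOREM 5. *If $q\ge\lfloor2L\rfloor$, then $(L-1)/8\le\rho(K,q)\le2^{13}L$.*

PROOF. The lower bound is (3). For the upper bound we use Lemma 2. Let $\lambda$ be a mixture and let $h=\lfloor2L\rfloor$. Sort the support of $\lambda$ by increasing $f_\ell$, and divide the mass into $h$ consecutive equal parts, splitting atoms if necessary. This gives probability measures $\lambda_1,\dots,\lambda_h$ with average $\lambda$. If $i<j$, no value of $f_\ell$ on the support of $\lambda_i$ exceeds a value on the support of $\lambda_j$.

Draw $\ell_j$ from $\lambda_j$, independently for $j\in[h]$. For $J\subseteq[h]$ let
$$P_J(k,F)=\Pr\Big[\sum_{j\in J}\ell_j=k,\ \sum_{j\in J}f_{\ell_j}=F\Big].$$
Let $\phi(J)$ be the largest $f_\ell$ on the supports of the $\lambda_j$ with $j\in J$, and let $\phi(\emptyset)$ be the smallest $f_\ell$ on the support of $\lambda$. Put $g(F)=\max\{0,8\|F\|-1\}$. Choose $(J,k,F)$ to maximize
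$$\Phi(J,k,F)=2^{\,|J|+g(F)/\phi(J)}\,P_J(k,F).$$

Every pair $(k,F)$ of positive probability has $|k|\le hK$, $0\le F\le h/2$ and $F\equiv kb$. There are at most $(2hK+1)h<2^h$ such pairs. Using the index set $[h]$, we see that the maximum exceeds 1. Hence $J\ne\emptyset$ and $F>0$.

*Step 1: either $F<\frac18$ or $\|F\|\ge\frac18$.* Otherwise $|F-N|<\frac18$ for an integer $N\ge1$, and $g(F)=0$. Let $j$ be the largest index in $J$. By averaging, some $\ell$ in the support of $\lambda_j$ satisfies
$$P_{J\setminus\{j\}}(k-\ell,F-f_\ell)\ge P_J(k,F).$$
Remove indices in this way, largest first, until the second argument is at most $N-\frac14$. This must happen, since that argument is 0 when no index remains.

Call the result $(J',k',F')$. Each removal subtracts at most $\frac12$, so $N-\frac34<F'\le N-\frac14$. Hence $g(F')\ge1$ and $F-F'<1$. Each removal subtracts at least $\phi(J')$, so $|J|-|J'|<1/\phi(J')$. It follows that $\Phi(J',k',F')>\Phi(J,k,F)$, a contradiction.

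In particular, $k$ is admissible.

*Step 2: on the event $\mathcal E$ that defines $P_J(k,F)$, we have $\pi_k(a)\le8\sum_{j\in J}\pi_{\ell_j}(a)$ for all $a$.* Write $t_j=\pi_{\ell_j}(a)$. If $\|F\|\ge\frac18$, Lemma 1(i) gives
$$\pi_k(a)\le8\|ka\|\le8\sum_{j\in J}\|\ell_ja\|\le8\sum_{j\in J} t_j .$$
If $F<\frac18$, then $f_k=F$. Choose $r_j\equiv\ell_ja$ with $\psi_{\ell_j}(r_j)=t_j$. Then $-t_j\le r_j\le f_{\ell_j}t_j\le Ft_j$. So $\pi_k(a)\le\psi_k(\sum_j r_j)\le\frac87\sum_j t_j$.

*Step 3: for $j\in J$, $\ \Pr[\ell_j=\ell\mid\mathcal E]\le2^9\lambda_j(\ell)$.* Let $\ell$ be in the support of $\lambda_j$. The function $g$ is nonnegative and 8-Lipschitz, and both $f_\ell$ and $\phi(J\setminus\{j\})$ are at most $\phi(J)$. Hence
$$\frac{g(F-f_\ell)}{\phi(J\setminus\{j\})}\ge\frac{g(F)}{\phi(J)}-8 .$$
The maximality of $\Phi$ now gives $P_{J\setminus\{j\}}(k-\ell,F-f_\ell)\le2^9P_J(k,F)$, which proves the claim.

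Taking expectations in Step 2, conditioned on $\mathcal E$, we obtain
$$\pi_k\le2^{12}\sum_{j\in J}\pi_{\lambda_j}\le2^{12}h\,\pi_\lambda .$$
Since $|k|\le hK\le qK$, Lemma 2 completes the proof. □

## 6. Extension to the mixed case and to several rows

A continuous nonbasic variable with row coefficient $g$ has coefficient $\psi_k(kg)$ in the k-cut. For a small rational $\varepsilon>0$, this equals $\pi_k(\varepsilon g)/\varepsilon$ for every admissible $k\le qK$. Replace the variable by an integer variable with row coefficient $\varepsilon g$, and multiply its cost by $\varepsilon$. This changes none of the values $z(S)$ with $S\subseteq[qK]$. So $\rho(K,q)$ is the same for mixed rows, and all of Table 1 holds for them.

Next, suppose that k-cuts are generated from each of $m$ rows, and that the single cut may come from any row. Over the cone of the nonbasic variables, the worst-case ratio is exactly $m\,\rho(K,q)$. It is no larger, because the joint improvement is at most the sum of the improvements from the separate rows. It is no smaller, because we may take $m$ copies of one row on disjoint variables.

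The proof of Theorem 5 also covers integer combinations of rows, an extension mentioned at the end of [8]. Consider a pure integer program with integer data and an optimal basis $B$ with $|\det B|=\Delta\ge2$. The cut from a multiplier vector $\ell\in Z^m$ depends only on its class in the group $Z^m/B^TZ^m$, which has order $\Delta$. Take the sums of multipliers in this group. There are then at most $\Delta h$ pairs $(k,F)$, so some $h=O(\log\Delta)$ suffices, and Steps 1–3 are unchanged. Over the same cone, one such cut therefore gives an $\Omega(1/\log\Delta)$ fraction of the improvement from all of them. Example 1, with $\Delta=2^d$, shows that this order cannot be improved.

Our results are asymptotic and concern the worst case. The upper bounds are not claimed for relaxations that retain further constraints, such as upper bounds on the variables. Two gaps remain open: a factor $O(L)$ between Theorems 1 and 3, and a factor $O(\sqrt{\log L})$ in the exponent between Theorems 2 and 4.

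## References

[1] Aliev, I., A. Letchford. 2014. Iterated Chvátal–Gomory cuts and the geometry of numbers. *SIAM Journal on Optimization* **24** 1294–1312.

[2] Alweiss, R., S. Lovett, K. Wu, J. Zhang. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* **194** 795–815.

[3] Averkov, G., A. Basu, J. Paat. 2018. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization* **28** 904–929.

[4] Balas, E., S. Ceria, G. Cornuéjols, N. Natraj. 1996. Gomory cuts revisited. *Operations Research Letters* **19** 1–9.

[5] Basu, A., P. Bonami, G. Cornuéjols, F. Margot. 2011. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming* **126** 281–314.

[6] Basu, A., T. Oertel. 2017. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization* **27** 866–889.

[7] Chang, M.-C. 2002. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal* **113** 399–419.

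[8] Cornuéjols, G., Y. Li, D. Vandenbussche. 2003. K-cuts: A variation of Gomory mixed integer cuts from the LP tableau. *INFORMS Journal on Computing* **15** 385–396.

[9] Dash, S., O. Günlük. 2008. On the strength of Gomory mixed-integer cuts as group cuts. *Mathematical Programming* **115** 387–407.

[10] Dey, S., M. Molinaro. 2018. Theoretical challenges towards cutting-plane selection. *Mathematical Programming* **170** 237–266.

[11] Doignon, J.-P. 1973. Convexity in cristallographical lattices. *Journal of Geometry* **3** 71–85.

[12] Fischetti, M., C. Saturni. 2007. Mixed-integer cuts from cyclic groups. *Mathematical Programming* **109** 27–53.

[13] Goemans, M. 1995. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* **69** 335–349.

[14] Gomory, R. 1960. An algorithm for the mixed integer problem. Technical Report RM-2597, The RAND Corporation.

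[15] Kannan, R., L. Lovász. 1988. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* **128** 577–602.

[16] Rado, R. 1946. A theorem on general measure. *Journal of the London Mathematical Society* **21** 291–300.
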